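# How Large Should the Cut-off in the Context Algorithm Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The context algorithm fits a variable length Markov chain to $n$ observations by pruning a maximal tree with a cut-off $K$. We determine how its prediction risk depends on $K$. The answer involves an explicit constant $\gamma\in(1/2,1)$, which depends only on the smallest transition probabilities of the chain and of its time reversal. For almost every chain, the excess $L_2$ risk decreases like $\exp(-(1+o(1))K/\gamma)$ until $K$ reaches $\gamma\log n$. From there up to a multiple of $n$, the risk is that of the true tree. For every chain, $\gamma$ is the critical constant for consistency. Thus the cut-off $\log n$ is consistent on every alphabet, while $\frac12\log n$ is inconsistent for every binary chain. For lattice chains, such as a fair coin, cut-offs slightly below the critical one make the probability of selecting the true tree oscillate between 0 and 1. Under zero-one loss, the risk-optimal cut-off is of order $n$.

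*Key words and phrases.* Critical cut-off, final prediction error, large deviations, Poisson approximation, renewal theory, time reversal, tree pruning, zero-one loss.

*Short title:* The cut-off in the context algorithm

## 1 Introduction

The context algorithm (Rissanen, 1983; Bühlmann and Wyner, 1999) fits a variable length Markov chain (VLMC) on an alphabet of $d$ symbols. It starts from the tree of all repeated words in the sample and keeps removing leaves whose test statistic is below a cut-off $K$. Bühlmann (2000) introduced the overall risk $R'(K)$, which includes the randomness of the selected tree, and proposed to estimate its minimizer $K_{opt}$ by a bootstrap. The curve $R'$ is studied there by simulation. The simulations start from constant cut-offs given by $\chi^2$ quantiles, whereas the theorems require $K>(2d+4)\log n$. We ask what the curve being estimated looks like.

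**Problem 1.** How fast does $R'(K)$ decrease as $K$ grows? From which cut-off on does the selection of the tree cost nothing?

**Problem 2.** What is the order of magnitude of $K_{opt}$?

Problem 1 is decided by the words which occur a number of times comparable to $K$. There are about $n/K$ of them, and one false positive preserves an entire branch. Two heuristics suggest themselves. A $\chi^2/2$ calibration of the tests predicts the critical cut-off $\log n$. A more careful Gaussian approximation takes into account that each child is compared with a parent which contains its own data. It predicts $(1-q_*)\log n$, where $q_*$ is the smallest transition probability of the reversed chain.

The correct constant $\gamma$ always lies strictly between these two. It is the best constant in an entropy inequality for $2\times d$ tables, and we identify the extremal table. We show that $\gamma$ governs the size of the fitted tree and the $L_2$ risk, however slowly $K$ tends to infinity. With a constant cut-off, the excess risk does not tend to zero.

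For Problem 2, the loss matters. The $L_2$ risk is flat to first order from just above $\gamma\log n$ up to a multiple of $n$. Under zero-one loss, every logarithmic cut-off leaves a polynomial excess risk although an exponentially small one is attainable, and $K_{opt}$ is of exact order $n$.

The earlier results on the algorithm that we know give sufficient conditions for consistency. The constant $2d+4$ is from Bühlmann and Wyner (1999), who also allow the chain to change with $n$. For Rissanen's statistic, which is a sum over siblings, Garivier and Leonardi (2011) bound the probability of overestimation by $e(K\log n+d^2)n^2e^{-K/d^2}$ without restricting the depth. Penalized likelihood is a different procedure. For it, see Csiszár and Talata (2006) and Garivier (2006) on consistency, and Garivier and Lerasle (2011) on oracle inequalities and minimal penalties among trees with large counts. Kontoyiannis et al. (2022) report poor empirical performance of the default cut-off in the VLMC software.

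Some of our tools have a long history. The failure of Gaussian approximations for samples of logarithmic size goes back to Erdős and Rényi (1970). Poisson approximation for rare words is surveyed by Reinert et al. (2000). Renewal theory and lattice oscillations are familiar from the analysis of tries, cf. Janson (2012).

Section 2 fixes the model and the algorithm. Section 3 introduces $\gamma$ and describes the fitted tree, and section 4 treats the risks. Section 5 gives numerical values and section 6 draws conclusions. All proofs are in section 7.

## 2 Variable length Markov chains

Let $\mathcal X\subset\mathbb R$ have $d\ge2$ elements. We write words in the order of time, so that in $uwx$ the symbol $u$ precedes the word $w$ and the symbol $x$ follows it. Throughout we make the assumption of Bühlmann (2000):

**(A)** $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on $\mathcal X$ of order at most $k$, where $1\le k<\infty$, and all its transition probabilities are positive.

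Let $P(w)$ be the probability of the word $w$. The forward and backward transition probabilities are
$$P(x|w)=P(wx)/P(w),\qquad Q(u|w)=P(uw)/P(w).$$
For $|w|\ge k$ they depend only on the last and the first $k$ symbols of $w$, respectively, and
$$P(uwx)=Q(u|w)P(w)P(x|w).\tag{2.1}$$
Put
$$p_*=\min_{w,x}P(x|w),\qquad q_*=\min_{w,u}Q(u|w).$$
Both lie in $(0,1/2]$. We fix words $w_p$ and $w_q$ of length $k$ at which the respective minima are attained.

A *tree* is a finite set of words which contains the empty word and is closed under taking suffixes. The word $uw$ is a child of $w$. The *context* of a past $y$ in a tree is the longest suffix of $y$ belonging to that tree.

**Definition 2.1** *The true tree $T_0$ is the smallest tree containing every $uw$ with $P(\cdot|uw)\ne P(\cdot|w)$.*

In any tree containing $T_0$, the context $v$ of $y$ satisfies $P(\cdot|v)=P(\cdot|y)$. Let $D$ denote the Kullback-Leibler divergence. We fix $\kappa\in(0,1)$ smaller than all non-zero values of $P(uw)D(P(\cdot|uw)\|P(\cdot|w))$.

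### 2.1 The context algorithm

Let $N(w)$ be the number of occurrences of $w$ in $X_1,\dots,X_n$, and put
$$\bar N(w)=\sum_xN(wx),\qquad \hat P(x|w)=\frac{N(wx)}{\bar N(w)},\qquad \Delta_{uw}=\bar N(uw)\,D\big(\hat P(\cdot|uw)\,\|\,\hat P(\cdot|w)\big).$$
If $\bar N(v)=0$, then $\hat P(\cdot|v)$ is arbitrary and $\Delta_v=0$. We normalize by $\bar N$ so that $\hat P(\cdot|w)$ sums to one. Using $N$ instead, as in Bühlmann (2000), changes $\Delta_{uw}$ by at most 1.

The algorithm starts from the words with $N\ge2$ and deletes leaves with $\Delta<K$ until none is left. Its output can be described directly.

**Definition 2.2** *The word $uw$ is significant if $N(uw)\ge2$ and $\Delta_{uw}\ge K$. The fitted tree $\hat T_K$ is the smallest tree containing all significant words.*

The statistic $\Delta_{uw}$ is a function of the $2\times d$ table
$$M_{uw}(1,x)=N(uwx),\qquad M_{uw}(0,x)=N(wx)-N(uwx).$$
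For a probability $\nu$ on $\{0,1\}\times\mathcal X$, with dots denoting sums, let
$$\Delta(\nu)=\sum_x\nu(1,x)\log\frac{\nu(1,x)}{\nu(1,\cdot)\nu(\cdot,x)}.$$
Extend this to tables by $\Delta(M)=|M|\Delta(M/|M|)$, where $|M|$ is the $\ell_1$ norm. Then $\Delta_{uw}=\Delta(M_{uw})$. Since $\Delta(\nu)\le-\nu(1,\cdot)\log\nu(1,\cdot)\le1/e$, it suffices to consider $0\le K\le n$.

## 3 The critical cut-off

### 3.1 An entropy inequality

Write $\mathrm{kl}(t,q)$ for the divergence between Bernoulli laws with means $t$ and $q$.

**Definition 3.1** *The critical constant of the chain is*
$$\gamma=\max_{0\le r,t\le1}\ \frac{rt\log(1/r)}{\mathrm{kl}(r,1-p_*)+r\,\mathrm{kl}(t,q_*)+(1-r)\,\mathrm{kl}(0,q_*)}.\tag{3.1}$$

The denominator is positive, so the maximum is attained. Let $q\otimes p$ be the product law on $\{0,1\}\times\mathcal X$ under which row 1 has probability $q$ and the column has law $p$.

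**Theorem 3.1** *(i) The critical constant satisfies*
$$\frac12\le1-q_*<\gamma\le\frac{q_*}{|\log(1-q_*)|}<1.$$

*(ii) If $q_*\le q<1$ and $\min_xp_x\ge p_*$, then*
$$\Delta(\nu)\le\gamma\,D(\nu\|q\otimes p)\quad\text{for all }\nu.\tag{3.2}$$

*(iii) If $q=q_*$ and $\min_xp_x=p_*$, equality holds for some $\nu$ with $\Delta(\nu)>0$. In all cases of equality in (3.2) with $\Delta(\nu)>0$, the value $\Delta(\nu)$ is the same number $\theta$, and $\nu(1,x)=0$ for a symbol $x$ with $p_x=p_*$.*

So the cheapest false positive is a least likely extension into the past, after which a least likely symbol happens to be missing.

### 3.2 The size of the fitted tree

The extremal table reaches the cut-off when its total is $K/\theta$. It therefore matters whether there are words with about this expected count.

View the process as a chain on $\mathcal X^k$, and call minus the logarithm of the product of the transition probabilities along a path its *weight*. The chain is *lattice* if the weights of all closed paths lie in $h\mathbb Z$ for some $h>0$. The largest such $h$ is the *span*. A fair coin is lattice. Almost every choice of transition probabilities on a given tree is non-lattice.

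**Definition 3.2** *A sequence $K=K_n$ is in phase if the chain is non-lattice, or if the chain has span $h$ and the distance from $\log(n\theta P(w_qw_p)/K)$ to $h\mathbb Z$ tends to zero.*

Every sequence $K=\beta\log n$ is in phase along a subsequence, because $\log(n/\log n)$ tends to infinity with increments tending to zero. Our limit theorems also hold along subsequences.

**Theorem 3.2** *Assume (A).*

*(i) If $\liminf K/\log n>\gamma$ and $K\le\kappa n$, then $\mathbb P[\hat T_K=T_0]\to1$.*

*(ii) If $K\to\infty$, $\limsup K/\log n<\gamma$ and $K$ is in phase, then*
$$|\hat T_K|=n\exp\big(-(1+o_P(1))K/\gamma\big).$$

*In particular, for every chain the cut-off $\beta\log n$ is consistent if $\beta>\gamma$ and inconsistent if $0<\beta<\gamma$.*

**Remark 3.1.** The cut-off $\log n$ is consistent for every chain. On no alphabet can the factor 1 be lowered, since $q_*$ can be arbitrarily small. The cut-off $\frac{d-1}{2}\log n$ suggested by BIC is consistent for every chain if $d\ge3$, and for no chain if $d=2$.

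The phase condition cannot be dropped.

**Theorem 3.3** *Assume (A) and let the chain be lattice. There is $\gamma'<\gamma$ such that, for $K=\beta\log n$ with $\gamma'<\beta<\gamma$,*
$$\liminf_{n\to\infty}\mathbb P[\hat T_K=T_0]=0,\qquad\limsup_{n\to\infty}\mathbb P[\hat T_K=T_0]=1.$$

## 4 The risk as a function of the cut-off

Let $Y$ be the infinite past of an independent copy of the chain, and let $\hat c_K(Y)$ be its context in $\hat T_K$. We study the excess $\mathcal E(K)$ of the overall risk $R'(K)$ in Bühlmann (2000, formula (4.7)) over the risk of the optimal predictor.

### 4.1 Quadratic loss

Let $\mu(w)$ and $\hat\mu(w)$ be the means of $P(\cdot|w)$ and $\hat P(\cdot|w)$. The excess risk is
$$\mathcal E_2(K)=\mathbb E\big[(\hat\mu(\hat c_K(Y))-\mu(Y))^2\big].$$
Write $\mathcal E_2(T_0)$ for the same quantity with $T_0$ in place of $\hat T_K$.

**Theorem 4.1** *Assume (A).*

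*(i) If $K$ is bounded, then $\liminf\mathcal E_2(K)>0$.*

*(ii) If $K\to\infty$, $\limsup K/\log n\le\gamma$ and $K$ is in phase, then*
$$\mathcal E_2(K)=\exp\big(-(1+o(1))K/\gamma\big).$$
*The upper bound holds without the phase condition.*

*(iii) If $\liminf K/\log n>\gamma$ and $K\le\kappa n$, then $\mathcal E_2(K)=\mathcal E_2(T_0)+o(n^{-1})$, and $\mathcal E_2(T_0)=O(n^{-1})$.*

For a non-lattice chain, the cut-off $\beta\log n$ with $0<\beta\le\gamma$ thus has excess risk $n^{-\beta/\gamma+o(1)}$. It also follows that $\liminf K_{opt}/\log n\ge\gamma$.

### 4.2 Zero-one loss

Let $\hat x$ maximize $\hat P(\cdot|\hat c_K(Y))$, with any fixed rule for ties. The excess risk is
$$\mathcal E_\delta(K)=\mathbb E\big[\max_xP(x|Y)-P(\hat x|Y)\big].$$
It vanishes identically for independent uniform symbols, so we exclude that case.

**Theorem 4.2** *Assume (A), and suppose that some $P(\cdot|w)$ is not uniform.*

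*(i) If $K=O(\log n)$, then $\mathcal E_\delta(K)\ge\exp(-O(K+1))$.*

*(ii) There is $c>0$ such that, for large $n$, every minimizer $K_{opt}\in[0,n]$ of $\mathcal E_\delta$ satisfies*
$$K_{opt}\ge cn,\qquad \mathcal E_\delta(K_{opt})\le e^{-cn}.$$

**Remark 4.1.** The third risk in Bühlmann (2000), the expected Kullback-Leibler information, is infinite for every $K$ unless $\hat P$ is smoothed. Indeed, a constant sample has positive probability and gives a degenerate fitted law.

## 5 Numerical examples

For independent symbols, $q_*=p_*$ is the smallest symbol probability. Table 5.1 gives rounded values of (3.1) in this case. They are not used in the proofs.

| $p_*=q_*$ | Gaussian prediction $1-q_*$ | $\gamma$ | upper bound in Theorem 3.1 |
|---|---|---|---|
| 1/2 | 0.500 | 0.637 | 0.721 |
| 1/3 | 0.667 | 0.787 | 0.822 |
| 1/4 | 0.750 | 0.850 | 0.869 |
| 1/10 | 0.900 | 0.946 | 0.949 |

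Table 5.1: Critical constants for independent symbols.

For a fair coin, $\gamma\approx0.637$ replaces the sufficient constant $2d+4=8$. Rows 1 and 0 of the extremal table are approximately $(0.39,\,0)$ and $(0.15,\,0.46)$, and $\theta\approx0.24$. With $K=\frac12\log n$ and $n$ in phase, the fitted tree has roughly $n^{0.215}$ nodes, while the true tree has one.

## 6 Conclusions

The cost of too small a cut-off is determined by one extremal contingency table. Its exponent depends on the chain only through $p_*$ and $q_*$, and neither needs to be estimated, because $K=\log n$ is always above the critical value. This also makes $\log n$ a safe initial cut-off for the bootstrap of Bühlmann (2000): with probability tending to one, it selects the same tree as the larger logarithmic cut-offs required there.

Our results are asymptotic and concern a fixed chain of finite order. We have not described the window around $\gamma\log n$, nor located the exact $L_2$ minimizer within the flat part of the risk curve.

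## 7 Proofs

The positive constants $c,C$ may depend on the chain and on parameters fixed beforehand, but not on $n$, $K$ or the word considered. Let $\phi(t,s)=t\log(t/s)-t+s$.

We describe a table $\nu$ by $\rho_x=\nu(\cdot,x)$ and $t_x=\nu(1,x)/\rho_x$, and put $s=\sum_x\rho_xt_x$. Then $\Delta(\nu)=\sum_x\rho_x\phi(t_x,s)$ and
$$D(\nu\|q\otimes p)=D(\rho\|p)+\sum_x\rho_x\mathrm{kl}(t_x,q)=D(\nu\|s\otimes p)+\mathrm{kl}(s,q).\tag{7.1}$$
Comparing $\phi(t,s)=\int_s^t\frac{t-y}{y}dy$ with $\mathrm{kl}(t,s)=\int_s^t\frac{t-y}{y(1-y)}dy$ gives
$$\Delta(\nu)\le(1-\min_xt_x)\,D(\nu\|s\otimes p).\tag{7.2}$$

**Proof of Theorem 3.1.** The ratio in (3.1) is $\Delta(\nu)/D(\nu\|q_*\otimes p)$ for two columns with $p=(1-p_*,p_*)$, $\rho=(r,1-r)$ and $(t_x)=(t,0)$.

*Step 1: the bounds.* Take $r=1-p_*$, and put $z=q_*/(1-q_*)$ and $y=1/r\in(1,2]$. Maximize $(1+z)$ times the numerator minus the denominator of (3.1) over $t$. Since $\max_t[at-\mathrm{kl}(t,q)]=\log(1-q+qe^a)$, the result is
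$$r\log(1+zy^{1+z})-\log(1+z).$$
This is positive, because two applications of Bernoulli's inequality give
$$1+zy^{1+z}>(1+z)(1+z(y-1))\ge(1+z)^y.$$
Hence $\gamma>1/(1+z)=1-q_*$.

Next let $g=q_*/|\log(1-q_*)|\in(1-q_*,1)$. The function $\phi(\cdot,q_*)-g\,\mathrm{kl}(\cdot,q_*)$ is concave on $[1-g,1]$, where it has a double zero at $q_*$. It is convex on $[0,1-g]$ and vanishes at 0. So it is non-positive, and
$$\Delta(\nu)\le\sum_x\rho_x\phi(t_x,q_*)\le gD(\nu\|q_*\otimes p).$$
This proves (i).

*Step 2: first-order conditions.* Fix $\sigma>0$ and put $f(y)=\phi(y,\sigma)-\gamma\,\mathrm{kl}(y,q)$. Then
$$\Phi:=\Delta(\nu)-\gamma D(\nu\|q\otimes p)=\sum_x\rho_xf(t_x)-\gamma D(\rho\|p)-\phi(s,\sigma),\tag{7.3}$$
$$f''(y)=\frac{1-\gamma-y}{y(1-y)}.$$
Let $q<1$, and let $\nu$ with $\Delta(\nu)>0$ maximize $\Phi$, possibly with one $t_x$ held at zero. Choose $\sigma$ equal to its value of $s$, so that the last term in (7.3) has zero gradient. The infinite slopes of $D(\rho\|p)$ at $\rho_x=0$ and of $f$ at 1 exclude these boundaries. Therefore
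$$\rho_x\propto p_xe^{f(t_x)/\gamma},\qquad f'(t_x)=0\ \text{ whenever }t_x>0.\tag{7.4}$$

*Step 3: tables with an empty cell.* Let $(r,t)$ attain (3.1), and put $\theta=rt\log(1/r)$. Take $q=q_*$ and $\sigma=rt$. The corresponding table maximizes $\Phi$ among two-column tables of the above form, with value 0. By (7.3) and (7.4), $f'(t)=0$ and
$$r=(1-p_*)e^{f(t)/\gamma},\qquad1-r=p_*e^{f(0)/\gamma}.\tag{7.5}$$
The equation $f'(t)=0$ reads $\log(t/\sigma)=\gamma\log\frac{t(1-q_*)}{q_*(1-t)}$. As $t>\sigma$, we get $t>q_*>1-\gamma$. By strict concavity, $t$ is the unique maximizer of $f$ on $[1-\gamma,1]$, and $f(t)>f(q_*)\ge0$. Then (7.5) gives $f(0)<0$. By convexity on $[0,1-\gamma]$, the point $t$ is the unique maximizer on $[0,1]$.

Now let $\min_xp_x\ge p_*$, and let $\nu$ be any table with $t_{x_0}=0$ for some $x_0$. By (7.3), Jensen's inequality and (7.5),
$$\Phi\le\gamma\log\sum_xp_xe^{f(t_x)/\gamma}\le0.$$
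Equality holds exactly when $p_{x_0}=p_*$, $t_x=t$ for $x\ne x_0$, and $\rho_x=p_xe^{f(t_x)/\gamma}$. In that case $\Delta(\nu)=\theta$.

*Step 4: general tables.* Maximize $\Phi$ jointly over $\nu$, $q\in[q_*,1]$ and $p$ with $\min_xp_x\ge p_*$. The maximum exists by upper semicontinuity, and it is non-negative. We show that every maximizer with $\Delta(\nu)>0$ has $q=q_*$ and some $t_x=0$. Step 3 then proves (ii) and (iii).

At such a maximizer $0<s<1$, and $q=\max(q_*,s)$ by (7.1). Use (7.4) with $\sigma=s$. If $q=s$, then $f'(s)=0$ and $f'$ is strictly decreasing on $[s,1)$. This is impossible, since some $t_x$ exceeds $s$. Hence $q=q_*$.

Suppose that all $t_x$ are positive. They are zeros of $f'$ and are not all equal. So they take exactly two values $t_-<1-\gamma<t_+$, and $f(t_-)<f(t_+)$. Let $\rho_-$ and $\rho_+$ be the total masses of the two groups.

Only one symbol has the value $t_-$. Otherwise, moving two such values apart with $s$ fixed would increase $\Phi$, by strict convexity. By (7.4), this symbol has $\rho_x<p_x$ and all others have $\rho_x>p_x$. Moving $p$-mass from it to another symbol would decrease $D(\rho\|p)$, so its $p$-mass is already $p_*$. Thus $\rho_-<1/2<\rho_+$.

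Put $A_\pm=\rho_\pm/f''(t_\pm)$, so that $A_->0>A_+$. Move $t_-$ with velocity $(s-A_+)/\rho_-$ and $t_+$ with velocity $A_+/\rho_+$. By (7.3), the second derivative of $\Phi$ is
$$(s-A_+)^2/A_-+A_+-s.$$
It must be non-positive, which gives $A_-+A_+\ge s$.

Let $\zeta(y)=(1-\gamma)/y-1$ and $\zeta_\pm=\zeta(t_\pm)$. Since $1/f''(y)=y+\gamma/\zeta(y)$, the last inequality says $\rho_-/\zeta_-+\rho_+/\zeta_+\ge0$. Hence $0<\zeta_-<|\zeta_+|$. The weight $\omega=y^2/((1-\gamma)(1-y))$ is positive and decreasing as a function of $\zeta$. Therefore
$$0=\int_{t_-}^{t_+}f''(y)\,dy=\int_{\zeta_+}^{\zeta_-}\zeta\,\omega(\zeta)\,d\zeta\le\tfrac12\omega(0)(\zeta_-^2-\zeta_+^2)<0,$$
a contradiction. □

The other theorems need some estimates for word counts. Put $\lambda_w=nP(w)$. Passing to a child multiplies $\lambda_w$ by a factor in $[q_*,1-q_*]$. So each past has boundedly many suffixes with $\lambda_w\in[y,2y)$, and there are at most $Cn/y$ such words. Dyadic summation gives, for all $y>0$,
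$$\#\{w:\lambda_w\ge y\}\le Cn/y,\qquad\sum_w\min(\lambda_w^{1/2},\lambda_w^{3/2})\le Cn.\tag{7.6}$$
Revealing the later of two copies of a word symbol by symbol gives
$$\mathbb P[\text{some word of length }j\text{ occurs twice}]\le n^2(1-p_*)^j.\tag{7.7}$$
We fix $L=\lceil C\log n\rceil$ such that $(1-p_*)^L\le n^{-8}$.

We also use a standard consequence of the strong Markov property. If $|w|\ge k$, the symbols following the successive occurrences of $w$ in $X_1,X_2,\dots$ are i.i.d. with law $P(\cdot|w)$. Sorting them by the row of $M_{uw}$, which is known before the symbol is drawn, gives two independent sequences of this kind.

The first lemma is a typicality bound in the spirit of Csiszár (2002). We need it uniformly in the length of the word.

**Lemma 7.1** *For all non-empty words $v$ and $0<\eta\le1$,*
$$\mathbb P[|N(v)-\lambda_v|>\eta\lambda_v]\le Ce^{-c\eta^2\lambda_v}.$$

*Proof:* We may assume $\eta^2\lambda_v\ge1$. For $|v|\le k$, apply Azuma's inequality to the Doob martingale of $N(v)$. Its increments are bounded because the chain mixes geometrically.

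For $|v|>k$, let $v_i$ be $v$ without its last $i$ symbols, where $0\le i\le I=|v|-k$. Put $a=1-p_*$, $\lambda_i=\lambda_{v_i}\ge a^{-i}\lambda_v$ and $\eta_i=\eta(1-a^{1/4})a^{i/4}$. For $i<I$, let $S_i(j)$ count how many of the first $j$ occurrences of $v_{i+1}$ extend to $v_i$. This is a sum of i.i.d. Bernoulli variables with mean $\lambda_i/\lambda_{i+1}\ge p_*$, and $|N(v_i)-S_i(N(v_{i+1}))|\le1$.

By the maximal form of Hoeffding's inequality,
$$1+\max_{j\le2\lambda_{i+1}}|S_i(j)-j\lambda_i/\lambda_{i+1}|\le\eta_i\lambda_i$$
except with probability $Ce^{-c\eta_i^2\lambda_i}$. Likewise $|N(v_I)-\lambda_I|\le\eta_I\lambda_I$ except with probability $Ce^{-c\eta_I^2\lambda_I}$. When all these bounds hold, downward induction gives $|N(v_i)/\lambda_i-1|\le\sum_{j\ge i}\eta_j\le\eta$. Finally, $\eta_i^2\lambda_i\ge c\eta^2\lambda_va^{-i/2}$, so the exceptional probabilities sum to the stated bound. □

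Two consequences, valid for $K\le\kappa n$, are
$$\mathbb P[T_0\not\subseteq\hat T_K]\le Ce^{-cn},\qquad\mathbb P[\Delta_{uw}\ge K]\le Ce^{-cK}\quad(uw\notin T_0,\ |w|<k).\tag{7.8}$$
The first follows from the choice of $\kappa$. For the second, relative errors of at most $\eta\le1/2$ in all $N(uwx)$ and $N(wx)$ imply $\Delta_{uw}\le Cn\eta^2$.

For $|w|\ge k$, let $G_{uw}=|M_{uw}|\,D(\nu\|s\otimes P(\cdot|w))$, where $\nu=M_{uw}/|M_{uw}|$. By (7.2), $\Delta_{uw}\le G_{uw}$.

**Lemma 7.2** *Fix $0<\eta<1$. For $|w|\ge k$, $m\ge2$ and $y>0$,*
$$\mathbb P[G_{uw}\ge y,\ N(w)\le m]\le C(\log m)^{2d}e^{-(1-\eta)y}.$$

*Proof:* The statistic $G_{uw}$ is the sum over the two rows of the row total times the divergence of the row frequencies from $P(\cdot|w)$. Generate each symbol by asking successively whether it is the first element of $\mathcal X$, the second, and so on. By the chain rule, on $\{N(w)\le m\}$ the statistic is at most a sum of $2(d-1)$ independent variables of the form $V=\max_{j\le m}j\,\mathrm{kl}(\bar B_j,b)$. Here $\bar B_j$ is the running mean of an i.i.d. Bernoulli($b$) sequence.

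Garivier (2013, Theorem 1) gives $\mathbb P[V\ge y]\le2e\lceil y\log m\rceil e^{-y}$ for $y>0$. Hence $\mathbb Ee^{(1-\eta)V}\le C\log m$, and Markov's inequality finishes the proof. □

For rare words we need the joint law of the whole table. Fix $0<\alpha<1/4$. Call $w$ *regular* if $k\le|w|\le L$, $\lambda_w\le\log^2n$, and $w$ cannot overlap itself under a non-zero shift of at most $\alpha\log_dn$. At most $2Ln^\alpha$ words of length at most $L$ violate the last condition.

Cut the sample into as many blocks as possible of length $\ell=\lceil n^\alpha\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. Let $\tilde{\mathbb P}$ be the law under which the blocks are independent, with their original marginals. By geometric mixing, its total variation distance from the true law of the blocks is smaller than every power of $1/n$.

An occurrence of $w$ is *interior* if it lies in a block together with its two neighbouring symbols. Let $M'_{uw}$ be the part of $M_{uw}$ contributed by the occurrences which are the only interior occurrence of $w$ in their block. Finally, with $\pi=Q(u|w)\otimes P(\cdot|w)$, put
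$$J_{uw}(M)=\sum_{i,x}\phi\big(M(i,x),\lambda_w\pi(i,x)\big)=|M|\,D\big(M/|M|\,\big\|\,\pi\big)+\phi(|M|,\lambda_w).\tag{7.9}$$

**Lemma 7.3** *The following hold for large $n$, uniformly in $u$ and in regular $w$.*

*(i) $\tilde{\mathbb P}[|M'_{uw}|\ge j]\le\lambda_w^j/j!$ for all $j$. For integer tables with $|M|\le3\log^2n$,*
$$c(|M|+1)^{-d}e^{-J_{uw}(M)}\le\tilde{\mathbb P}[M'_{uw}=M]\le2e^{-J_{uw}(M)}.$$

*(ii) $\mathbb P[M_{uw}\ne M'_{uw}]\to0$. For each $B$ there is $R$ with $\mathbb P[|M_{uw}-M'_{uw}|>R]\le n^{-B}$.*

*Proof:* Condition on the process up to the end of an occurrence of $w$. The expected number of occurrences ending in a given set $U$ of later times is at most
$$\sum_{j>\alpha\log_dn}(1-p_*)^j+p_*^{-k}|U|P(w).\tag{7.10}$$
The two terms account for overlapping and non-overlapping occurrences. Their sum is at most $n^{-c}$ if $|U|\le Cn^{1-\alpha}\log^2n$.

(i) By (2.1), the expected number of interior occurrences of type $(i,x)$ in a block is $(\ell-|w|-1)P(w)\pi(i,x)$. By (7.10), the expected number of pairs of occurrences in a block is at most $\ell P(w)n^{-c}$. Under $\tilde{\mathbb P}$, the table $M'_{uw}$ therefore consists of multinomial counts from about $n^{1-\alpha}$ trials, with means $\lambda_w\pi(i,x)(1+O(n^{-c}))$. Their total mean is at most $\lambda_w$, which gives the first claim.

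Since $|M|$ and $\lambda_w$ are $O(\log^2n)$, the multinomial probability of $M$ is $1+o(1)$ times the product of the Poisson probabilities with means $\lambda_w\pi(i,x)$. Stirling's bounds give the second claim.

(ii) Call an occurrence exceptional if it is not interior, or if it ends within $\ell$ steps of the preceding one. There are at most $Cn^{1-\alpha}\log^2n$ non-interior positions. By (7.10), given the process up to the preceding occurrence, the probability that the next one lies in the sample and is exceptional is at most $n^{-c}$. The same bound holds for the first occurrence, by stationarity.

Apply Lemma 7.1 to the shortest suffix $v$ of $w$ with $\lambda_v\le\log^2n$. It shows that $N(w)\le2\log^2n$ except with probability $Ce^{-c\log^2n}$. So the probability of at least $j$ exceptional occurrences is at most
$$(2n^{-c}\log^2n)^j+Ce^{-c\log^2n}.$$
Every occurrence counted in $M_{uw}$ but not in $M'_{uw}$ is exceptional or immediately precedes an exceptional one. This proves (ii). □

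Changing one entry of an integer table by 1 changes $\Delta(M)$ by at most $C\log(|M|+2)$. Indeed, $\Delta(M)$ is a signed sum of boundedly many terms $a\log b$ with counts $a\le b$. Thus the bounded errors in Lemma 7.3(ii) have little effect on the statistic.

Fix $\gamma_1\in(1-q_*,\gamma)$, and note that $\gamma_1>1/2$.

**Lemma 7.4** *Let $K\to\infty$, $K\le\log n$ and $\Gamma\in[\gamma_1,\gamma]$. Suppose that for every sequence $K'\sim K$ and all large $n$,*
$$\Delta(M)\ge K'\ \Longrightarrow\ J_{uw}(M)\ge K'/\Gamma\qquad\text{for all }M,\ u\text{ and }|w|\ge k.\tag{7.11}$$
*Then*
$$\mathbb E|\hat T_K\setminus T_0|\le ne^{-(1-o(1))K/\Gamma}+Ce^{-cK}.$$

By (3.2) and (7.9), condition (7.11) always holds with $\Gamma=\gamma$.

*Proof:* Take $\alpha=(2-1/\gamma_1)/4$. By (7.6), at most $Cne^{-2K}$ words $v$ have $\lambda_v\ge e^{2K}$. A word $uw$ has at most $a_w=C(K+\log^+(1/\lambda_w))$ suffixes with $\lambda_v<e^{2K}$. Each node of $\hat T_K\setminus T_0$ is a suffix of a significant word outside $T_0$. Using (7.7) and $|\hat T_K|\le n^2$, we obtain
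$$\mathbb E|\hat T_K\setminus T_0|\le Cne^{-2K}+n^{-4}+\sum_{uw\notin T_0,\ |w|\le L}a_w\,\mathbb P[\Delta_{uw}\ge K].$$
Here $a_w\le C\log n$. Terms of order $n^{-2}$ can be ignored, since $ne^{-K/\Gamma}\ge n^{-1}$. By (7.8), the words with $|w|<k$ contribute at most $Ce^{-cK}$. We split the others into three classes.

*Frequent words: $\lambda_w>K^2$.* Choose $\eta>0$ with $(1-\eta)/(1-q_*+\eta)\ge1/\gamma_1$. By Lemma 7.1 and (2.1), except with probability $Ce^{-c\lambda_w}$, we have $N(w)\le2\lambda_w$ and $N(uwx)/N(wx)\ge q_*-\eta$ for all $x$. Then (7.2) gives $\Delta_{uw}\le(1-q_*+\eta)G_{uw}$. Lemma 7.2 yields
$$\mathbb P[\Delta_{uw}\ge K]\le C\lambda_w^{1/2}e^{-K/\gamma_1}.$$
By (7.6), the contribution is at most $CKne^{-K/\gamma_1}$.

*Non-regular words with $\lambda_w\le K^2$.* There are at most $2Ln^\alpha$ of them. By Lemma 7.2 and $K\le\log n$,
$$\mathbb P[\Delta_{uw}\ge K]\le C(\log n)^{2d}e^{-(1-\alpha)K}\le C(\log n)^{2d}n^{1-3\alpha}e^{-K/\gamma_1}.$$
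The contribution is $o(ne^{-K/\gamma_1})$.

*Regular words with $\lambda_w\le K^2$.* Choose $B$ with $d^{L+2}n^{-B}\le n^{-3}$, and take $R$ from Lemma 7.3. The events $|M_{uw}-M'_{uw}|>R$ and the passage to $\tilde{\mathbb P}$ contribute $O(n^{-2})$ in total. Outside these events, $\Delta_{uw}\ge K$ implies $|M'_{uw}|\ge eK-R\ge K$. If $\lambda_w\le1$, this has probability at most $\lambda_w^2/\lceil K\rceil!$.

It also implies that either $|M'_{uw}|>3K^2$ or $\Delta(M'_{uw})\ge K':=K-C\log K$. By Lemma 7.3(i) and (7.11), this has probability at most
$$(e/3)^{3K^2}+2(3K^2+1)^{2d}e^{-K'/\Gamma}.$$
We use this bound when $\lambda_w>1$. Summing both bounds with (7.6) gives a contribution of at most $ne^{-(1-o(1))K/\Gamma}$. □

The next lemma supplies the false positives. A set of words is *suffix-free* if none of them is a suffix of another.

**Lemma 7.5** *Let $K\to\infty$, $K\le\log n$, and let $K$ be in phase. Fix $\alpha$ and a small $\eta>0$. For large $n$ there are a symbol $u$, a suffix-free set $W$ of regular words and an integer table $M^\circ$ with the following properties.*

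*(i) $\sum_{w\in W}P(w)\ge c$, $|M^\circ|\le CK$, and $\lambda_w\le CK$ on $W$.*

*(ii) $\tilde{\mathbb P}[M'_{uw}=M^\circ]\ge e^{-(1+C_0\eta)K/\gamma}$ for $w\in W$, where $C_0$ does not depend on $\eta$ or $\alpha$.*

*(iii) For fixed $R$, on the event $F_w=\{|M_{uw}-M^\circ|\le R\}$ the word $uw$ is significant and $|\hat\mu(uw)-\mu(w)|\ge c$.*

*Proof:* Choose $u$ with $Q(u|w_q)=q_*$. Consider the words which begin with $w_q$, end with $w_p$, and satisfy
$$|\log(\theta\lambda_w/K)|\le\eta.\tag{7.12}$$
They form a suffix-free set if $2\eta<|\log(1-q_*)|$.

Start the chain with $X_1\cdots X_k=w_q$, and record $-\log P(X_1\cdots X_j)$ whenever $X_1\cdots X_j$ ends with $w_p$. This is a delayed renewal process whose increments have finite mean. It is lattice exactly when the chain is, and with the same span, because the weight of any closed path is a difference of weights of two closed paths through $w_p$. In the lattice case its points lie in $-\log P(w_qw_p)+h\mathbb Z$.

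The total probability of our words is $P(w_q)$ times the expected number of renewals within $\eta$ of $\log(n\theta/K)$. By Blackwell's renewal theorem (Feller, 1971, Ch. XI.1), the expected number in a distant interval of fixed length has a positive limit in the non-lattice case. In the lattice case the same holds for a distant lattice point, and the phase condition puts such a point in our interval. So the total probability is at least $c$. Removing the non-regular words costs at most $CLn^\alpha K/n\to0$. Let $W$ be what remains.

All $w\in W$ have $\pi=q_*\otimes P(\cdot|w_p)$. By Theorem 3.1(iii) and continuity, we can fix $\nu$ with
$$|\Delta(\nu)/\theta-1|\le\eta,\qquad D(\nu\|\pi)\le(1+\eta)\theta/\gamma,$$
such that the mean of its normalized row 1 differs from $\mu(w_p)$. Put $m=(1+\eta)K/\Delta(\nu)$, and round the entries of $m\nu$ down to obtain $M^\circ$. By (7.9) and (7.12),
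$$J_{uw}(M^\circ)\le(1+O(\eta))K/\gamma+O(\log K),$$
so (ii) follows from Lemma 7.3. On $F_w$ we have $\Delta_{uw}=(1+\eta)K+O(\log K)$ and $M_{uw}/m\to\nu$, which gives (iii). □

**Proof of Theorem 3.2.** (i) Choose $\beta\in(\gamma,1)$ with $K\ge\beta\log n$ for large $n$. The fitted tree decreases with the cut-off, so Lemma 7.4 applied to $\beta\log n$ gives
$$\mathbb E|\hat T_K\setminus T_0|\le n^{-c}.\tag{7.13}$$
Together with (7.8), this proves (i).

(ii) The upper bound follows from Lemma 7.4 and Markov's inequality. For the lower bound, use Lemma 7.5 and let $Z$ count the $w\in W$ with $M'_{uw}=M^\circ$. If $\eta$ and $\alpha$ are small enough,
$$\tilde{\mathbb E}Z\ge c\,(n/K)\,e^{-(1+C_0\eta)K/\gamma}\ge n^{2\alpha}.$$

Let $Z_i$ be the value of $Z$ after block $i$ is replaced by an independent copy. Let $D_i$ count the words contributing to $Z$ whose table receives an entry from block $i$ or from its replacement. Then $(Z-Z_i)_+\le D_i\le2\ell$, because $W$ is suffix-free. Moreover,
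$$\sum_i\tilde{\mathbb E}D_i\le\big(|M^\circ|+\max_{w\in W}\lambda_w\big)\tilde{\mathbb E}Z.$$
The Efron-Stein inequality now gives
$$\widetilde{\mathrm{Var}}\,Z\le\sum_i\tilde{\mathbb E}(Z-Z_i)_+^2\le C\ell K\,\tilde{\mathbb E}Z=o\big((\tilde{\mathbb E}Z)^2\big).$$

So $Z\ge\tilde{\mathbb E}Z/2$ with probability tending to one, under $\tilde{\mathbb P}$ and hence under $\mathbb P$. By Lemma 7.3(ii) with large $R$, also $|M_{uw}-M'_{uw}|\le R$ for all $w\in W$, with probability tending to one. On that event $|\hat T_K|\ge Z$. Since $\eta$ is arbitrarily small, (ii) follows. □

**Proof of Theorem 3.3.** The lower limit is zero by Theorem 3.2(ii), applied along a subsequence in phase.

Two paths with the same endpoints have weights which differ by an element of $h\mathbb Z$. Hence the numbers $-\log(\theta P(w))$ with $|w|\ge k$ lie in finitely many cosets of $h\mathbb Z$. Choose $z$ and $\eta>0$ such that $z$ has distance at least $4\eta$ from these cosets. Restrict attention to the infinitely many $n$ for which $\log(n/(\gamma\log n))$ is within $\eta$ of $z+h\mathbb Z$. If $\gamma e^{-\eta}\le\beta\le\gamma$ and $K'\sim\beta\log n$, then eventually
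$$|\log(\theta\lambda_w/K')|\ge\eta\quad\text{for all }|w|\ge k.\tag{7.14}$$

Consider the infimum of $mD(\nu\|\pi)+\phi(m,\lambda)$ subject to $m\Delta(\nu)\ge1$ and $|\log(\theta\lambda)|\ge\eta$. Here $\pi$ ranges over the finitely many laws $Q(u|w)\otimes P(\cdot|w)$. We claim that this infimum exceeds $1/\gamma$.

Otherwise, by (3.2), there is a sequence with fixed $\pi$ along which $\nu$ converges and
$$m\Delta(\nu)\to1,\qquad\Delta(\nu)/D(\nu\|\pi)\to\gamma,\qquad\phi(m,\lambda)\to0.$$
The limit of $\nu$ is not $\pi$, since (7.1) and (7.2) would then bound the limiting ratio by $1-q_*<\gamma$. So the limit is a case of equality in (3.2) with $\Delta>0$, and $\Delta(\nu)\to\theta$. Then $m\to1/\theta$ and $\lambda\to1/\theta$, contrary to the constraint.

By homogeneity and (7.14), condition (7.11) holds along our subsequence with some $\Gamma\in[\gamma_1,\gamma)$ not depending on $\beta$. Put $\gamma'=\max(\Gamma,\gamma e^{-\eta})$. For $\gamma'<\beta<\gamma$, Lemma 7.4 and (7.8) give $\mathbb P[\hat T_K=T_0]\to1$ along the subsequence. □

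**Proof of Theorem 4.1.** *Upper bounds.* Put $\xi_v=\lambda_v(\hat\mu(v)-\mu(v))^2$. Then $\xi_v\le C\lambda_v$, and Lemma 7.1 applied to the words $vx$ gives $\mathbb P[\xi_v>y]\le Ce^{-cy}$. For fixed $r\ge2$ it follows that $\mathbb E\xi_v^r\le C_r\min(1,\lambda_v^2)$, and so $\sum_v\mathbb E\xi_v^r\le C_rn$ by (7.6). Hölder's inequality gives, for any random set $T$ of words,
$$\mathbb E\sum_{v\in T}\xi_v\le(C_rn)^{1/r}(\mathbb E|T|)^{1-1/r}.\tag{7.15}$$
Given the data, the excess loss of any tree $T\supseteq T_0$ is at most $n^{-1}\sum_{v\in T}\xi_v$. In particular $\mathcal E_2(T_0)=O(n^{-1})$.

In case (ii), $ne^{-K/\gamma}\ge e^{-o(K)}$, so Lemma 7.4 gives $\mathbb E|\hat T_K|\le ne^{-(1-o(1))K/\gamma}$. By (7.8) and (7.15),
$$\mathcal E_2(K)\le C_re^{-(1-1/r-o(1))K/\gamma}.$$
Since $r$ is arbitrary, the upper bound follows.

In case (iii), let $T=\hat T_K$ if $\hat T_K\supsetneq T_0$, and let $T$ be empty otherwise. By (7.13), $\mathbb E|T|\le Cn^{-c}$. Therefore
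$$n\,|\mathcal E_2(K)-\mathcal E_2(T_0)|\le Cne^{-cn}+C_rn^{1/r-c(1-1/r)},$$
which tends to zero if $r$ is large.

*Lower bound in (ii).* Use Lemma 7.5. For small $\eta$ and large $R$, Lemma 7.3 gives $\mathbb P[F_w]\ge\frac12e^{-(1+C_0\eta)K/\gamma}$. On $F_w$ we have $uw\in\hat T_K$ and, say, $\hat\mu(uw)\ge\mu(w)+c$; the other sign is symmetric. We must show that deeper nodes cannot repair this error.

Every significant word $v'$ ending in $uw$ satisfies $K\le\Delta_{v'}\le\bar N(v')\log\bar N(w)$, because the positive frequencies at its parent are at least $1/\bar N(w)$. Since $\bar N(w)\le CK$,
$$\bar N(v)\ge cK/\log K\quad\text{for all }v\in\hat T_K\text{ ending in }uw.\tag{7.16}$$

Start at $uw$. As long as all children of the current node belong to $\hat T_K$, move to a child with the largest $\hat\mu$. By (7.16), each move lowers $\bar N$ by at least $cK/\log K$, so there are at most $C\log K$ moves. The children account for all but at most one of the observations at their parent. Hence each move lowers $\hat\mu$ by at most $C(\log K)/K$.

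We end at a node $v$ with $\hat\mu(v)\ge\mu(w)+c/2$ and with a child $u'v\notin\hat T_K$. All pasts ending in $u'v$ have context $v$ and true mean $\mu(w)$. Their probability is at least $P(w)q_*^{C\log K}$. Since $W$ is suffix-free,
$$\mathcal E_2(K)\ge cK^{-C}\sum_{w\in W}P(w)\,\mathbb P[F_w]\ge cK^{-C}e^{-(1+C_0\eta)K/\gamma}.$$
As $\eta$ is arbitrarily small, (ii) follows.

*Proof of (i).* Fix a word $w_0$ of length $k$, a symbol $u$, and symbols $x_0\ne x_1$. Put $j=2\lceil K\rceil+2$. Let $M^\circ(1,x_0)=M^\circ(0,x_1)=j$, with all other entries zero, so that $\Delta(M^\circ)=j\log2\ge1.3K$.

For each past ending in $w_0$, take its shortest suffix $w$ with $\lambda_w\le j$. These words are suffix-free, have total probability $P(w_0)$, and satisfy $\lambda_w\ge q_*j$. Let $W$ consist of the regular ones. For any $K=O(\log n)$, the count of non-regular words and Lemma 7.3(i) give
$$\sum_{w\in W}P(w)\ge c,\qquad\tilde{\mathbb P}[M'_{uw}=M^\circ]\ge e^{-Cj}\quad(w\in W).\tag{7.17}$$

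For bounded $K$, Lemma 7.3(ii) then gives $\mathbb P[M_{uw}=M^\circ]\ge c$. On this event $uw$ is significant, and all fitted nodes ending in $uw$ predict $x_0$. Taking $x_0=\max\mathcal X$, which exceeds $\mu(w_0)$, proves (i). □

**Proof of Theorem 4.2.** Choose $w_0$ of length $k$, a symbol $x_0$ which does not maximize $P(\cdot|w_0)$, and $x_1\ne x_0$.

(i) By passing to subsequences, we may assume that $K$ is bounded or tends to infinity. In the first case the preceding argument applies unchanged.

In the second case, (7.17) and Lemma 7.3 show, for large $R$, that $|M_{uw}-M^\circ|\le R$ with probability at least $\frac12e^{-Cj}$. On this event $uw$ is significant and (7.16) holds. Every fitted node ending in $uw$ then has more than $2R$ observations, of which at most $R$ differ from $x_0$. So it predicts $x_0$. Summing over $W$ gives $\mathcal E_\delta(K)\ge ce^{-Cj}$.

(ii) First take $K=\kappa n$, and put $\ell_0=\lfloor\kappa n/(4\log d)\rfloor$. By (7.7), no word of length $\ell_0$ is repeated, except with exponentially small probability. By Lemma 7.2, the probability that some $uw$ with $k\le|w|\le\ell_0$ is significant is at most
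$$Cd^{\ell_0}(\log n)^{2d}e^{-\kappa n/2}\le Ce^{-cn}.$$
With (7.8) we get $\mathbb P[\hat T_K\ne T_0]\le Ce^{-cn}$. By Lemma 7.1, every empirical maximizer at every node of $T_0$ is a true maximizer, again except with exponentially small probability. Thus, for some $c_1>0$ and large $n$,
$$\mathcal E_\delta(\kappa n)\le e^{-c_1n}.\tag{7.18}$$

Now fix symbols $a\ne b$ and a large integer $r>k+1$. Let $w=a^rbw_0$, where $a^r$ is a run of $r$ symbols $a$. Consider the event that the sample begins with $j=\lceil2n/r^2\rceil$ copies of the word $a\,w\,x_0\,b\,w\,x_1\,b$, and has the symbol $b$ at every $r$-th position afterwards. For large $n$ this prescribes at most $C_1n/r$ symbols, with $C_1$ independent of $r$. Its probability is therefore at least $p_*^{C_1n/r}$.

On this event the only occurrences of $w$ are the $2j$ prescribed ones. So $\Delta_{aw}=j\log2$, and $aw$ is always followed by $x_0$. For every $K\le n/r^2$, all pasts ending in $aw$ thus receive the prediction $x_0$. Consequently
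$$\inf_{K\le n/r^2}\mathcal E_\delta(K)\ge cP(aw)\,p_*^{C_1n/r}.$$
For a sufficiently large fixed $r$ and all large $n$, this exceeds the bound in (7.18). Hence $K_{opt}>n/r^2$. □
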